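# Decoding World Models Locally: How Many Goals Replace a Scan of the State Space?

Claude

*Autonomous unpublished manuscript*

## Abstract

Letcher et al. showed that Q-values for a few goals can determine the dynamics of an MDP. Their exact decoders evaluate the value function at all $n$ states, which is infeasible when $n$ is exponentially large. We ask how many goals are needed before a transition can be decoded in time polylogarithmic in $n$, and determine the answer up to logarithmic factors. Let $H$ be the effective horizon. In deterministic MDPs the answer is $\tilde\Theta(\log n)$, and the decoder inspects only $O(\log(H\log n))$ states. In stochastic MDPs, the answer for a transition with $N$ outcomes is $\tilde\Theta(NH\log n)$. The factor $H$ is the price of locality. It is forced on every decoder that inspects at most $n^{0.9}$ states, even when the queried transition is deterministic, while a full scan of the same environments needs only $O(N\log n)$ goals. Our local decoders work for optimal goal-conditioned agents, use goals fixed before training, and tolerate adversarial value errors of inverse-polynomial size.

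## 1 Introduction

**Motivation.** An agent trained without a world model may still contain one. Letcher et al. [1] proved that exact Q-values for one generic goal determine a deterministic finite MDP, and that $2N-1$ generic goals determine transitions with at most $N$ outcomes. These decoders compare the Q-values of $(s,a)$ with the values of every candidate successor. The gradient-based method of [1] avoids this scan, but has no guarantee of finding the successor in sublinear time.

If states are $d$-bit strings, the critic can be a small network even though the scan takes $2^d$ steps. The model is then determined by the agent, but an auditor may be unable to read it. With state goals or independent random rewards, no black-box decoder avoids this cost (Proposition 1). This raises two questions:

1. *Can the goals be chosen so that each transition is decodable from a few evaluations of the critic?*
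2. *How many more goals does this take than identification alone?*

**Contributions.** Write $d=\log_2 n$ and $H=1/(1-\gamma)$.

1. *Deterministic MDPs.* $O(d\log^2(2Hd))$ goals suffice to decode a successor in time $\mathrm{poly}(d,\log H)$ (Theorem 1). Q-values blend about $H$ future states, far more than so few goals can describe. The decoder finds one of these states, subtracts its future using the Bellman equation, and bisects backwards in time.
2. *Stochastic MDPs.* $\tilde O(Hd/\tau)$ goals suffice to decode any transition of any MDP down to probabilities of size $\tau$, in polynomial time (Theorem 2). For $N$ outcomes this gives $\tilde O(NHd)$ goals, with no search over supports.
3. *Lower bounds.* Both counts are optimal up to logarithmic factors (Theorem 3). In the stochastic case, this separates local decoding from scanning by a factor $\tilde\Omega(H)$ (Proposition 2).

**Limitations.** Our goals are built from hash functions, so the upper bounds say nothing about an agent trained on other goals. For optimal agents, the error tolerance is an inverse polynomial of high degree. The results are theoretical, and we report no experiments.

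## 2 Problem Setting

**Goal-conditioned RL.** The state space is $\mathcal S=\{0,1\}^d$ and $n=2^d$. There are $m$ actions, a kernel $P$, and a known discount $\gamma\in(0,1)$. A goal is a reward $r:\mathcal S\to[-1,1]$, paid on the landing state. For the agent's policy $\pi_r$, let

$$Q_r(s,a)=\mathbb E\Big[\sum_{i\ge0}\gamma^i r(s_{i+1})\,\Big|\,s_0=s,\ a_0=a\Big],\qquad V_r(s)=\mathbb E_{a\sim\pi_r(s)}Q_r(s,a).$$

With the Bellman probe $M_r=r+\gamma V_r$ of [1], we have $Q_r(s,a)=\sum_x P(x\mid s,a)M_r(x)$. The agent is *optimal* if each $\pi_r$ is optimal for $r$ from every state. It is *unconditional* if every $\pi_r$ is the same stationary policy, fixed independently of the goals.

**Critics and decoders.** An *$\epsilon$-critic* consists of functions $\hat Q_r,\hat V_r$ within $\epsilon$ of $Q_r,V_r$ at every argument. A *call* returns one such number. If only $\hat Q_r$ and the policy are available, $\hat V_r$ costs $m$ calls. A decoder *inspects* $x$ if it makes any call at state $x$. Time counts calls and arithmetic operations. Where linear programs are solved, it also depends polynomially on the bit length of their data.

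**Schemes.** A *scheme* is a random set of $L$ goals together with a decoder that knows those goals. The goals are drawn once, independently of the MDP and of the queried pair $(s,a)$. As in the genericity statements of [1], the environment is fixed first. A scheme *succeeds with probability $p$* if, with probability $p$ over the goals, its output is correct for every $\epsilon$-critic. Errors may therefore depend adversarially on the goals.

## 3 Main Results

**Notation.** A transition is *$N$-sparse* if $P(\cdot\mid s,a)$ has at most $N$ nonzero entries. This places no condition on other transitions. Tildes hide factors polylogarithmic in $N$, $H$ and $d$. Throughout, $\delta\in(0,1/2)$.

*Table 1: Goals needed to decode one transition with constant accuracy and confidence, for $N,H=n^{o(1)}$. The last two rows allow inverse-polynomial value errors.*

| | **Deterministic MDP** | **$N$-sparse transition** |
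|---|---|---|
| Exact values, full scan [1] | $1$ | at most $2N-1$ |
| Full scan | $\tilde\Theta(d)$ | $O(Nd)$, unconditional agents |
| Local decoding | $\tilde\Theta(d)$ | $\tilde\Theta(NHd)$ |

We first note that goals which identify the dynamics need not make them accessible.

**Proposition 1.** *Let the goals be either all $n$ state indicators, or any number of rewards whose vectors $(r(x))_r$ are i.i.d. across states and accessible only by evaluation. For any decoder making $T$ calls to the exact critic or the rewards, there is a deterministic one-action MDP on which it finds the successor with probability at most $(T+1)/(n-1)$.*

Proof in Appendix A.5.

### 3.1 Deterministic Setting

Write $f(s,a)$ for the successor in a deterministic MDP.

**Theorem 1 (Deterministic).** *There is an absolute constant $c$ such that, for all $d,\gamma,\delta$, some scheme with*

$$L=O\big(d\,\log^2(2Hd)\,\log(1/\delta)\big)$$

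*goals has the following property. Consider any deterministic MDP, any pair $(s,a)$, and any agent that is optimal or has a deterministic unconditional policy. If $\epsilon\le(2Hd)^{-c}$, the scheme outputs $f(s,a)$ with probability at least $1-\delta$.*

*The decoder inspects $O(\log(2Hd)\log(1/\delta))$ states and takes time $\mathrm{poly}(d,\log H,\log(1/\delta))$. Each reward can be described and evaluated in time $\mathrm{poly}(d,H)$.*

Proof in Appendix A.2. Taking $\delta=1/(10nm)$ and a union bound gives a complete simulator.

**Corollary 1.** *In the setting of Theorem 1, use $O(d(d+\log m)\log^2(2Hd))$ goals. With probability at least $9/10$, every $\epsilon$-critic yields the exact function $f$ at a cost of $\mathrm{poly}(d,\log H,\log m)$ calls and operations per transition.*

For these goals, an agent whose values are cheap to compute necessarily has a world model that is cheap to compute.

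### 3.2 Stochastic Setting

A general transition may have exponentially many outcomes. The next decoder returns a short list of outcomes with estimated probabilities.

**Theorem 2 (Stochastic).** *There is an absolute constant $c>0$ such that, for all $d,\gamma,\delta$ and $\tau\in(0,1]$, some scheme with*

$$L=O\Big(\frac{Hd}{\tau}\,\log\frac{2H}{\tau}\,\log\frac1\delta\Big)$$

*goals has the following property. Consider any MDP, any pair $(s,a)$, and any optimal or unconditional agent. If $\epsilon\le c\,\tau^9/(H^8d^2)$, then with probability at least $1-\delta$ the scheme outputs a nonnegative vector $\hat P$ of mass at most one with*

$$\|\hat P-P(\cdot\mid s,a)\|_1\le 9\sum_y\min\{P(y\mid s,a),\tau\}.$$

*The decoder inspects $O((H/\tau)\log(1/\delta))$ states. Decoding and reward evaluation take time $\mathrm{poly}(d,H,1/\tau,\log(1/\delta))$. For unconditional agents, the goals can be indicators of sets and $\epsilon\le\tau/32$ suffices.*

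Proof in Appendix A.3. For an $N$-sparse transition, $\tau=\eta/(9N)$ gives error at most $\eta$.

### 3.3 Lower Bounds

The following bounds allow arbitrary goals and unlimited computation. They use one-action MDPs, where optimal and unconditional agents coincide.

**Theorem 3 (Lower bounds).** *Let $\epsilon\in(0,1]$.*

*(a) A scheme that finds the successor with probability at least $2/3$ in every deterministic one-action MDP has*

$$L\ge\frac{d-2}{\log_2(3H/\epsilon)}.$$

*(b) Suppose a scheme inspects at most $T$ states and outputs a nonnegative vector of mass at most one. Suppose its $\ell_1$ error is at most $1/4$, with probability at least $2/3$, on every $N$-sparse transition of every one-action MDP. Then, with $K=N\lfloor H\rfloor$,*

$$L+1\ \ge\ \frac{K}{24\log_2(3H/\epsilon)}\ \log_2\frac{n}{2K(T+2N)}.$$

Proof in Appendix A.4. For $T\le n^{0.9}$ and $N,H=n^{o(1)}$, the right side of (b) is $\Omega(NHd/\log(3H/\epsilon))$, matching Theorem 2.

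When $N=1$, the queried transition is deterministic and the hard MDP has just one random transition, immediately downstream. That alone changes the dependence on $H$ from polylogarithmic to nearly linear. The randomness can also be supplied by a policy that mixes deterministic actions, so Theorem 1 cannot extend to randomised unconditional policies.

The factor $H$ disappears if the decoder may scan the state space.

**Proposition 2.** *Fix any MDP and unconditional agent, and draw a suitable number $L=O(Nd)$ of goals with independent uniform $\pm1$ entries. With probability at least $9/10$, a decoder that inspects every state recovers all $N$-sparse transitions to $\ell_1$ error $23\sqrt N\epsilon$ from any $\epsilon$-critic.*

Proof in Appendix A.5.

## 4 Method

We describe schemes that succeed with probability $9/10$. Independent repetition gives the stated dependence on $\delta$.

**Warmup.** Fix $(s,a)$ and let $\nu=P(\cdot\mid s,a)$. For a stationary policy $\pi$, define

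$$G=(I-\gamma P^\pi)^{-1},\qquad u=\nu G.$$

The occupancy measure $u$ and each row $G(x,\cdot)$ are nonnegative and have mass $H$. If the agent follows $\pi$ unconditionally, the goal $r=\mathbf 1_U$ gives $Q_r(s,a)=u(U)$ and $M_r(x)=G(x,U)$. The critic thus reports the mass that these measures place on each *test set* $U$.

Two obstacles remain. An optimal agent changes its policy with $U$. Also, $u$ mixes the next state with all later ones.

**Anchoring an optimal agent.** We make every goal a small perturbation of one random reward. Given an accuracy $\theta\in(0,1)$, put $\kappa=\theta^2/H$, choose a prime $q\in[3Hd/\kappa,\,6Hd/\kappa]$, and set

$$J=\lceil 60qH/\kappa\rceil,\qquad \beta=\frac{\kappa}{3qJH}=\Theta\Big(\frac{\theta^8}{H^8d^2}\Big).$$

For $e=(z,b)\in\mathbb F_q^2$, define the cell $C_e=\{x:\sum_{k=1}^d x_kz^{k-1}=b\}$. Each state lies in exactly $q$ cells, and two distinct states share fewer than $d$. Draw independent weights $w_e$ uniformly from $\{0,1/J,\dots,(J-1)/J\}$. The goals are the *anchor* $r_0$ and one perturbation for each test set:

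$$r_0=\frac1q\sum_e w_e\mathbf 1_{C_e},\qquad r_U=r_0-\beta\mathbf 1_U.$$

The decoder forms the *readings*

$$\hat u(U)=\frac{\hat Q_{r_0}(s,a)-\hat Q_{r_U}(s,a)}{\beta},\qquad \hat G(x,U)=\mathbf 1_U(x)+\gamma\,\frac{\hat V_{r_0}(x)-\hat V_{r_U}(x)}{\beta}.$$

It never evaluates the anchor itself. For an optimal agent, let $\pi$ be a deterministic stationary policy that is optimal for $r_0$, with ties broken by a fixed rule. For an unconditional agent, let $\pi$ be its policy.

**Lemma 1 (Anchor).** *Let $\epsilon\le\theta\beta/2$. With probability at least $19/20$ over the anchor, every $\epsilon$-critic and every test set $U$ satisfy*

$$\sum_{y\in U}(\mu(y)-\theta)^+-\theta\ \le\ \hat\mu(U)\ \le\ \mu(U)+\theta. \tag{1}$$

*This holds for $(\mu,\hat\mu)=(u,\hat u)$, and for $(\mu,\hat\mu)=(G(x,\cdot),\hat G(x,\cdot))$ at every $x$ with $u(x)\ge\theta$. The event does not depend on the choice of test sets.*

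Proof in Appendix A.1. Test sets are always drawn independently of the anchor. A *hash* is a uniformly random affine map from $\mathbb F_2^d$ to some $\mathbb F_2^l$, so its values at distinct states are pairwise independent. The *halves* of a set $U$ are the $2d$ sets $U_{k,b}=\{x\in U:x_k=b\}$.

**Deterministic decoder.** Set

$$\iota=\frac1{100dH^2},\qquad\theta=\Big(\frac{\iota}{6H}\Big)^2,\qquad D=\Big\lceil H\ln\frac{2H}{\iota}\Big\rceil,\qquad R=\Big\lceil\frac{100D}{H}\Big\rceil.$$

For each $l=1,\dots,\lceil\log_2 8D\rceil$, draw $R$ hashes into $\mathbb F_2^l$. Their zero sets form the *pool*, and the test sets are the halves of pool sets.

Given estimates for these halves, say that $U$ *names $y$ at threshold $\lambda$* if, for every $k$, the estimate for $U_{k,y_k}$ is at least $\lambda-\iota$ and the estimate for $U_{k,1-y_k}$ is at most $\iota$. The *index* of a number is the $j\in\{0,\dots,D\}$ for which $\gamma^j$ is closest to it.

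1. Using $\hat u$ and threshold $1/2$, find a pool set $U$ that names a state $y$. Put $W=U_{1,y_1}$, and let $j$ be the index of $\hat u(W)/\hat G(y,W)$.
2. While $j>0$, use the estimates $\hat u(\cdot)-\gamma^j\hat G(y,\cdot)$ and threshold $1/(4H)$. For each pool set $U$ that names a state $y'$, let $j'$ be the index of the estimate for $U_{1,y'_1}$. Replace $(y,j)$ by a pair $(y',j')$ with least $j'$.
3. Output $y$.

The decoder aborts if no set names a state, or if step 2 needs more than $\lceil\log_2D\rceil+1$ iterations.

**Stochastic decoder.** Set $\theta=\tau/32$, and let $B$ be the power of two in $[2H/\theta,4H/\theta)$. Draw $\lceil\log_2(64H/\theta)\rceil$ *search* hashes and $2d+6$ *estimation* hashes, each splitting $\mathcal S$ into $B$ buckets. The test sets are the halves of the search buckets, together with the estimation buckets.

1. From each search bucket $U$, form a candidate whose $k$th bit is the $b$ maximising $\hat u(U_{k,b})$.
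2. Let $\tilde u(y)$ and $\tilde G(x,y)$ be the minima of $\hat u(U)$ and $\hat G(x,U)$ over estimation buckets $U\ni y$. Let $Y$ be the set of candidates with $\tilde u(y)\ge3\theta$. Abort if $|Y|>H/\theta$.
3. Define the polytope
$$F_Y=\Big\{v\in\mathbb R_{\ge0}^Y:\ \|v\|_1\le1,\ \ \|v\tilde G_{YY}-\tilde u|_Y\|_\infty\le4\theta\Big\}.$$
While some $y\in Y$ has $\max_{v\in F_Y}v(y)\le\tau$, delete one such $y$ and recompute $F_Y$. Abort if $F_Y$ is ever empty.
4. Output any $v\in F_Y$, extended by zero.

When $Y$ is large, the errors in $\tilde G_{YY}$ are too large for matrix inversion. Step 3 works because the columns of $G_{YY}^{-1}$ have small norm *on average*. Some candidate can therefore be ruled out until $Y$ is small.

## 5 Related Work

**World models from agents.** The closest work is Letcher et al. [1], from which we take the setting, the Bellman probes and the use of goal count as a resource. Adamczyk [2] recovers deterministic dynamics from one value function by matching values. Neither gives a decoder with a sublinear-time guarantee for general finite MDPs. Richens et al. [3], Cifuentes [4] and Lu et al. [5] estimate a specified transition probability from policies for sequential goals built around that transition. Batra [6] characterises what optimal actions identify across whole classes of rewards. Our goals are few and fixed in advance, and the decoder must discover the successors itself.

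**Representation complexity.** Dong et al. [7] and Zhu et al. [8] exhibit MDPs whose dynamics are simple and whose value functions are complex. Corollary 1 limits separations in the other direction, for suitable goals.

**Sketching.** The matrix $G$ is the successor representation [9]. Steps 1 and 2 of the stochastic decoder are the bit tests and count-min estimates of Cormode and Muthukrishnan [10, 11]. They recover heavy entries of $u$, which need not be successors. Isolation by subsampling comes from [12] and is standard in $\ell_0$-sampling [13], and our backwards search resembles a skip list [14].

Theorem 3(b) has the form of sparse-recovery lower bounds [15]. Those do not apply directly, because each inspected state gives our decoder a further sketch. Theorem 1 shows that this extra access can reduce the dependence on $H$ exponentially.

**Random perturbation.** Lemma 1 is in the spirit of the isolation lemma [16] and its variant for linear forms [17]. Its cells come from the Kautz–Singleton code [18].

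## 6 Conclusion

At finite precision, making a deterministic world model locally decodable costs only logarithmic factors beyond making it identifiable. In stochastic environments it costs a factor of the horizon, because later states can be indistinguishable from the next one.

**Future directions.** We have not determined the logarithmic factors, the best dependence on the accuracy $\eta$, or the largest tolerable value error. Our hard instance uses downstream transitions with about $H$ outcomes. We do not know whether the factor $H$ is still necessary when every transition has at most two.

## A Proofs

### A.1 Proof of Lemma 1

Critic errors change each reading by at most $2\epsilon/\beta\le\theta$. It therefore suffices to show that the error-free reading lies between $\sum_{y\in U}(\mu(y)-\theta)^+$ and $\mu(U)$. For an unconditional agent it equals $\mu(U)$, so assume the agent is optimal.

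Let $\Omega$ be the set of occupancy measures $\mathbb E\sum_{i\ge0}\gamma^i\delta_{X_i}$ of all history-dependent policies, with $X_0\sim\nu$. For $w\in\mathbb R^{q^2}$, define

$$\Phi(w)=\max_{\rho\in\Omega}\ \frac1q\sum_e w_e\,\rho(C_e).$$

At the sampled weights, $\Phi(w)=Q_{r_0}(s,a)$ and $u$ attains the maximum. Put $\zeta=\beta H=\kappa/(3qJ)$.

**(i) The slopes of $\Phi$ change little.** Let $\mathbf e$ be the basis vector for coordinate $e$, and set

$$\Delta_e^+=J\big(\Phi(w+\mathbf e/J)-\Phi(w)\big),\qquad\Delta_e^-=J\big(\Phi(w)-\Phi(w-\mathbf e/J)\big).$$

Since $\Phi$ is convex and $0\le\rho(C_e)\le H$, we have $0\le\Delta_e^-\le\Delta_e^+\le H/q$. With the other weights fixed, the sum of $\Delta_e^+-\Delta_e^-$ over the $J$ values of $w_e$ telescopes to at most $H/q$.

Hence $\Gamma=\sum_e(\Delta_e^+-\Delta_e^-)$ has mean at most $qH/J\le\kappa/60$. By Markov's inequality, $\Gamma\le\kappa/3$ with probability at least $19/20$. We work on this event.

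**(ii) Near-optimal policies lose little mass at any state.** Suppose $\rho\in\Omega$ satisfies $\langle\rho,r_0\rangle\ge\Phi(w)-\zeta$. Testing $\Phi(w+\mathbf e/J)$ with $u$ and $\Phi(w-\mathbf e/J)$ with $\rho$ gives

$$u(C_e)/q\le\Delta_e^+,\qquad\rho(C_e)/q\ge\Delta_e^--J\zeta.$$

Sum over the $q$ cells containing a state $y$. Every other state lies in fewer than $d$ of them, so

$$u(y)\le\frac1q\sum_{C_e\ni y}u(C_e)\le\frac1q\sum_{C_e\ni y}\rho(C_e)+\Gamma+qJ\zeta\le\rho(y)+\frac{Hd}{q}+\frac{2\kappa}3\le\rho(y)+\kappa. \tag{2}$$

**(iii) The same holds downstream.** Suppose $u(x)\ge\theta$, and let $\alpha$ be the expected discount at the first visit to $x$ under $\pi$. Then $u(x)=\alpha G(x,x)$, so $\theta/H\le\alpha\le1$.

Let $\rho'$ be the occupancy measure of a policy started at $x$ with $\langle\rho',r_0\rangle\ge M_{r_0}(x)-\zeta$. Follow $\pi$ until the first visit to $x$, and then switch to that policy. The resulting occupancy measure is

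$$u+\alpha\big(\rho'-G(x,\cdot)\big)\in\Omega,$$

and its value is at least $\Phi(w)-\zeta$. By (2), $\rho'(y)\ge G(x,y)-\kappa/\alpha\ge G(x,y)-\theta$ for every $y$.

**(iv) Readings.** Let $\mu$ be $u$ or one of these rows $G(x,\cdot)$. Let $\rho$ be an occupancy measure with the same initial distribution that is optimal for $r_U$. The error-free reading is

$$\frac{\langle\mu,r_0\rangle-\langle\rho,r_U\rangle}{\beta}.$$

Optimality of $\rho$ for $r_U$ bounds this above by $\mu(U)$. Optimality of $\mu$ for $r_0$ bounds it below by $\rho(U)$. Moreover,

$$\langle\rho,r_0\rangle\ge\langle\rho,r_U\rangle\ge\langle\mu,r_U\rangle\ge\langle\mu,r_0\rangle-\zeta.$$

Thus (ii) or (iii) applies, giving $\rho(y)\ge(\mu(y)-\theta)^+$ for all $y$. Summing over $U$ completes the proof. ∎

### A.2 Proof of Theorem 1

Condition on an anchor for which Lemma 1 holds. Its error requirement is met by $\epsilon\le(2Hd)^{-c}$ for a large enough constant $c$.

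Let $x_0=f(s,a)$ and $x_{i+1}=f(x_i,\pi(x_i))$, so that $u=\sum_i\gamma^i\delta_{x_i}$. Once this sequence repeats a state, it visits no new states. If $y$ first appears at time $j$, then $x_0,\dots,x_j$ are distinct and

$$u-\gamma^jG(y,\cdot)=\sum_{i<j}\gamma^i\delta_{x_i}. \tag{3}$$

**(i) Readings are accurate.** If $\mu$ is $u$ or a row of $G$, it is the occupancy measure of a single path. Hence

$$\sum_y\min\{\mu(y),\theta\}\le\sum_i\min\{\gamma^i,\theta\}\le\sum_i\sqrt{\gamma^i\theta}\le2H\sqrt\theta.$$

Every reading covered by (1) therefore has error at most $3H\sqrt\theta=\iota/2$.

**(ii) The pool contains the required sets.** Let $Z'\subseteq Z$ be fixed, with $1\le|Z|\le2D$. Some level of the pool has density $p=2^{-l}$ with $1/4<p|Z|\le1/2$. For a set $U$ at that level and $z\in Z$, pairwise independence gives

$$\Pr[U\cap Z=\{z\}]\ge p-(|Z|-1)p^2\ge\frac1{8|Z|}.$$

So, except with probability $\exp(-R|Z'|/(8|Z|))$, some pool set meets $Z$ in exactly one state, and that state lies in $Z'$. We require this for the following pairs.

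- Event $E_*$: $Z=\{x_i:i<D\}$ and $Z'=\{x_i:i\le H/2\}$. Here $|Z'|/|Z|\ge H/(2D)$.
- Events $E_k$, for $0\le k\le\lceil\log_2D\rceil$: $Z=\{x_i:i<2^k\}$ and $Z'=\{x_i:i<2^{k-1}\}$. Here $|Z'|/|Z|\ge1/2$.

The event $E_*$ fails with probability at most $e^{-6}$. Since $6\le D\le2H/\iota$, each $E_k$ fails with probability at most $e^{-R/16}\le D^{-6}$. The total is below $1/20$. These events do not involve the critic, and we now assume they all hold.

**(iii) Step 1 finds a state and its first visit time.** The state isolated by $E_*$ has mass at least $\gamma^i\ge1-i/H\ge1/2$. States outside the corresponding $Z$ have total mass at most $H\gamma^D\le\iota/2$. By (i), at least one pool set names a state.

Now let $U$ be any pool set that names a state $y$. Every member of $U\setminus\{y\}$ lies in one of the $d$ halves with estimate at most $\iota$. Hence $u(U\setminus\{y\})\le2d\iota$. The half $W=U_{1,y_1}$ has mass at least $1/2-2\iota$, so $y\in W$ and $u(y)\ge1/4$.

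Let $j$ be the first visit time of $y$. Then $\gamma^j=u(y)/G(y,y)\ge1/(4H)$, and so $j\le D$. The measure in (3) is at most $u$ and vanishes at $y$, which gives

$$0\le u(W)-\gamma^jG(y,W)\le2d\iota.$$

Since $\hat G(y,W)\ge1/2$,

$$\Big|\frac{\hat u(W)}{\hat G(y,W)}-\gamma^j\Big|\le2(2d+1)\iota<\frac1{8H^2}\le\frac{\gamma^j}{2H}.$$

Every other power of $\gamma$ is at distance at least $\gamma^j/H$ from $\gamma^j$. The computed index is therefore exactly $j$.

**(iv) Step 2 bisects.** Suppose the current state $y$ has first visit time $j>0$, with $\gamma^j\ge1/(4H)$. Then $u(y)\ge\theta$, so the estimates in step 2 are within $\iota$ of the measure in (3). Each atom of that measure has mass at least $1/(4H)>2\iota$.

It follows that a pool set names a state exactly when it contains a single one of $x_0,\dots,x_{j-1}$. If this is $x_i$, it names $x_i$, and the estimate for its half is within $\iota<\gamma^i/(2H)$ of $\gamma^i$. The index is again exact, so errors do not accumulate across iterations.

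Choose $k$ with $2^{k-1}<j\le2^k$. By $E_k$, some pool set names an $x_i$ with $i<2^{k-1}$. Each iteration thus reaches $j=0$ or lowers $k$. Within $\lceil\log_2D\rceil+1$ iterations, the decoder outputs $x_0$.

**(v) Resources.** There are $1+2dR\lceil\log_28D\rceil=O(d\log^2(2Hd))$ goals. Each iteration inspects one state, and indices are found by binary search with repeated squaring. The failure probability, including the anchor, is at most $1/10$. A majority vote over $O(\log(1/\delta))$ independent copies reduces it to $\delta$. ∎

### A.3 Proof of Theorem 2

We use a standard fact about a Markov chain watched on a subset [19].

**Lemma 2.** *Let $Y\subseteq\mathcal S$ be nonempty.*

*(a) $G_{YY}^{-1}=I-K_Y$, where $K_Y\ge0$ has row sums at most $\gamma$.*

*(b) There is a vector $\nu^Y\ge\nu|_Y$ of mass at most one with $\nu^YG_{YY}=u|_Y$.*

*Proof.* Let $K_Y(x,y)$ be the discounted probability that the chain started at $x$ first enters $Y$, at a positive time, through $y$. Let $\nu^Y(y)$ be the analogous quantity for the chain started from $\nu$, with time zero included. The strong Markov property gives $G_{YY}=I+K_YG_{YY}$ and $u|_Y=\nu^YG_{YY}$. ∎

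Condition on an anchor for which Lemma 1 holds. With $\theta=\tau/32$, its error requirement is the one in the theorem. For an unconditional agent we can instead use the goals $\mathbf 1_U$ directly, and (1) holds whenever $\epsilon\le\theta$.

**(i) Hashing.** Fix a nonnegative measure $\mu$ of mass $H$ and a state $y$. Call the bucket $U\ni y$ of a hash *clean* if $\mu(U\setminus\{y\})\le\theta$. The expected value of this mass is at most $H/B\le\theta/2$, so the bucket is clean with probability at least $1/2$. Union bounds give two events.

- Except with probability $1/64$, every $y$ with $u(y)\ge\theta$ has a search bucket that is clean for $u$. There are at most $H/\theta$ such states.
- Except with probability $n(n+1)2^{-2d-6}\le1/32$, for every state $y$ and each of the $n+1$ measures $u$ and $G(x,\cdot)$, some estimation bucket of $y$ is clean.

Including the anchor, the failure probability is below $1/10$. Assume both events hold.

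**(ii) Candidates.** By (1), $|\tilde u(y)-u(y)|\le2\theta$ for all $y$. If $u(y)\ge5\theta$, consider a clean search bucket of $y$. Each half containing $y$ has reading at least $3\theta$, and each opposite half has reading at most $2\theta$. So $y$ is a candidate, and it is placed in $Y$.

Conversely, each member of $Y$ has $u(y)\ge\theta$. Thus $|Y|\le H/\theta$, and (1) gives $|\tilde G(x,y)-G(x,y)|\le2\theta$ for all $x,y\in Y$. Since $\nu\le u$, each state outside the initial $Y$ has $\nu(y)<5\theta\le\tau$.

**(iii) Deletion is safe.** At every stage, Lemma 2(b) and the error bounds above show that $\nu^Y\in F_Y$. A deleted state therefore has $\nu(y)\le\nu^Y(y)\le\tau$. Writing $\sigma=\sum_y\min\{\nu(y),\tau\}$, we have throughout

$$\|\nu^Y-\nu|_Y\|_1\le\nu(\mathcal S\setminus Y)=\sum_{y\notin Y}\min\{\nu(y),\tau\}\le\sigma. \tag{4}$$

**(iv) Few candidates survive.** Consider the final $Y$. If it is empty, the output is zero and its error is $\sigma$ by (4). Otherwise, every $v\in F_Y$ satisfies $\|(v-\nu^Y)G_{YY}\|_\infty\le8\theta$. Let $c_y$ be the $\ell_1$ norm of column $y$ of $I-K_Y$. By Lemma 2(a),

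$$|v(y)-\nu^Y(y)|\le8\theta c_y,\qquad\sum_{y\in Y}c_y\le2|Y|. \tag{5}$$

No remaining state can be deleted, so $\tau<\nu^Y(y)+8\theta c_y$ for all $y\in Y$. Since $\nu^Y\ge\nu|_Y$, this implies

$$\tau\le\min\{\nu(y),\tau\}+\big(\nu^Y(y)-\nu(y)\big)+8\theta c_y.$$

Summing over $Y$ and using (4) and (5) gives $\tau|Y|\le\sigma+16\theta|Y|$. As $16\theta=\tau/2$, we obtain $16\theta|Y|\le\sigma$. The output therefore satisfies

$$\|v-\nu\|_1\le\|v-\nu^Y\|_1+\|\nu^Y-\nu|_Y\|_1+\nu(\mathcal S\setminus Y)\le3\sigma.$$

**(v) Resources.** There are $O(Bd\log(2H/\theta))$ goals. The decoder inspects $s$ and the initial members of $Y$, and solves $O((H/\theta)^2)$ linear programs.

To amplify, run an odd number $O(\log(1/\delta))$ of independent copies, treating an abort as the output zero. With probability at least $1-\delta$, more than half of the outputs are within $3\sigma$ of $\nu$. Return an output whose median $\ell_1$ distance to all the outputs is least. That median is at most $6\sigma$, so the returned vector is within $6\sigma$ of an accurate output, and within $9\sigma$ of $\nu$. ∎

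### A.4 Proof of Theorem 3

In both parts we draw a random MDP. By averaging, we may fix the goals and any randomness of the decoder while keeping success probability at least $2/3$ over the MDP.

The critic is exact except at the queried state $s$, where its values are rounded to multiples of $2\epsilon$. With one action, $Q_r(s)=V_r(s)\in[-H,H]$. The vector of rounded values, which we call the *message*, has at most $\Lambda=(3H/\epsilon)^L$ possible values.

**Part (a).** Let $s$ move to a uniformly random state $x\ne s$, and let every other state be absorbing. Only the message depends on $x$. The success probability is at most $\Lambda/(n-1)$, so $\Lambda\ge2(n-1)/3\ge n/4$.

**Part (b).** Put $h=\lfloor H\rfloor$ and $T'=T+2N$. We may assume $2KT'<n$, since otherwise the bound is trivial.

**(i) Construction.** Fix a state $o\ne s$. Choose $K=Nh$ distinct states $z_{i,k}$ uniformly from $\mathcal S\setminus\{s,o\}$, for $1\le i\le N$ and $0\le k<h$. Let $Z$ be the set of these states. Call $z_{i,0}$ a *source* and $\{z_{i,k}\}_k$ its *group*.

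The state $s$ moves to a uniformly random source. Each source moves to each other member of its group with probability $1/(H-1)$, and to $o$ with the remaining probability. All other states are absorbing.

An absorbing state has $M_r(z)=Hr(z)$, and $\gamma H=H-1$. Hence

$$M_r(z_{i,0})=\sum_{k=0}^{h-1}r(z_{i,k})+(H-h)r(o),\qquad Q_r(s)=\frac1N\sum_{z\in Z}r(z)+(H-h)r(o).$$

The message thus depends only on the set $Z$, and not on which of its members are sources.

**(ii) A stronger decoder.** Give the decoder the message at the start. When it inspects a state, tell it whether that state lies in $Z$, whether it is a source, and, if it is a source, its group. This determines every critic value at that state.

Call a state *fresh* if it differs from $s$ and $o$ and has been neither inspected nor revealed in a group. We may assume that only fresh states are inspected. A *hit* is an inspection of a member of $Z$.

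At the end, make the decoder inspect the fresh states to which its output assigns mass at least $1/(2N)$. There are at most $2N$ of these, so it makes at most $T'$ inspections in total. If its error is at most $1/4$, it has now found at least $N/2$ sources. Set $j=\lceil K/24\rceil$.

**(iii) Many hits are unlikely.** Run the decoder with an arbitrary fixed message in place of the true one, stopping after $T'$ inspections. Before each inspection, at most $T'+K\le KT'+1\le n/2$ states are not fresh. Conditional on the transcript, the fresh states are exchangeable. Each inspection is therefore a hit with conditional probability at most $2K/n$.

A union bound over the positions of the hits, and then over messages, gives for the true run

$$\Pr[\text{at least }j\text{ hits}]\le\Lambda\,(2KT'/n)^j.$$

**(iv) Few hits find few sources.** Condition on $Z$, which fixes the message. Given the transcript, the fresh members of $Z$ are exchangeable, and they include every source not yet found.

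Suppose fewer than $N/2$ sources have been found and fewer than $j$ hits have occurred. Then at least $K-K/2-K/24\ge K/4$ members of $Z$ are fresh. The next hit is a source with conditional probability at most $4N/K$.

Count the sources among the first $j-1$ hits, stopping once the count is at least $N/2$. Its expectation is at most $(j-1)\,4N/K\le N/6$. By Markov's inequality, it reaches $N/2$ with probability at most $1/3$.

Combining (iii) and (iv) gives

$$\frac23\le\frac13+\Lambda\Big(\frac{2KT'}{n}\Big)^j.$$

Taking logarithms and using $\log_23\le\log_2(3H/\epsilon)$ proves the bound. ∎

### A.5 Proofs of Propositions 1 and 2

**Proposition 1.** Use the random MDP of Theorem 3(a), in which $Q_r(s)=Hr(x)$ and $Q_r(y)=Hr(y)$ for $y\ne s$. For state goals, the only answers that depend on $x$ are $Q_{\mathbf 1_g}(s)=H\mathbf 1[g=x]$, so each call tests at most one guess.

For random goals, draw an i.i.d. table of reward vectors and one additional vector, and overwrite row $x$ with the additional vector. Until the decoder makes a call at $x$, its answers agree with a run that does not depend on $x$.

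In both cases, success requires $x$ to be among $T+1$ states chosen independently of it. ∎

**Proposition 2.** We use [20, Theorem 4.6.1]. An $L\times k$ matrix with independent, centred, isotropic rows of bounded subgaussian norm has least singular value at least $\sqrt L-C(\sqrt k+t)$, with probability at least $1-2e^{-t^2}$.

Let $\mathbf R$ be the $L\times n$ reward matrix. For each $Y$ of size $\min\{2N,n\}$, apply this bound to $\mathbf R$ restricted to the subspace $\{vG:\operatorname{supp}v\subseteq Y\}$, with $t^2=2N\ln n+3$. For a suitable $L=O(Nd)$, a union bound shows that, with probability at least $9/10$,

$$\|\mathbf Rz\|_2\ge\tfrac12\sqrt L\,\|z\|_2$$

on all of these subspaces.

Let $\hat M_r=r+\gamma\hat V_r$. The decoder returns any $N$-sparse distribution $\hat\nu$ with $|\langle\hat\nu,\hat M_r\rangle-\hat Q_r(s,a)|\le2\epsilon$ for every goal. The true distribution $\nu$ qualifies. Since $M_r=Gr$, the vector $z=(\hat\nu-\nu)G$ satisfies $\|\mathbf Rz\|_\infty\le4\epsilon$, and hence $\|z\|_2\le8\epsilon$.

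Let $Y$ be the union of the two supports. By Lemma 2(a), $\hat\nu-\nu=z|_Y(I-K_Y)$ on $Y$. Therefore

$$\|\hat\nu-\nu\|_1\le2\,\|z|_Y\|_1\le16\sqrt{2N}\,\epsilon\le23\sqrt N\,\epsilon.\qquad∎$$
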